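# The Price of Not Knowing the Height in Balanced Binary Relay Trees with Level-Wise Fusion Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider binary detection with equal priors in a balanced binary relay tree. The sensors are conditionally independent and identical, and each level applies either AND or OR at all of its nodes. Zhang, Chong, Pezeshki, Moran, and Howard stated that the greedy strategy attains a fraction $1-e^{-1}$ of the optimal reduction in total error probability. We show that no constant fraction can be guaranteed by any strategy that does not know the height of the tree. For trees with at most $N$ sensors, the best deterministic guarantee, in the worst case over sensors and heights, is $N^{-\Theta(1)}$. The polynomial loss occurs even if only the first fusion rule is fixed in advance and all the others are optimized after the height is revealed. Randomized strategies can guarantee at most $O(1/\log\log N)$. The hard instances use weak sensors that depend on $N$.

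## I. Introduction

Consider a set of sensors whose one-bit decisions reach a fusion center through several layers of relays. It is convenient to design such a network from the bottom up, because layers can then be added without reprogramming those already in place. We ask how much detection performance this convenience costs.

For *bounded-height trees*, simple likelihood-ratio rules attain the optimal Neyman–Pearson error exponent under broad conditions [3].

For *balanced binary relay trees*, the standard bottom-up design is the greedy strategy, which applies the unit-threshold likelihood-ratio test (ULRT) at each level. For fixed sensors its error probability is $\exp(-\Theta(\sqrt N))$ [4], and every one-bit strategy has subexponential decay [5]. These rates are not uniform in the sensors. Zhang *et al.* [1] sought a uniform comparison with the optimum. They observed that ULRT is suboptimal at height three, and stated that it always achieves a fraction $1-e^{-1}$ of the optimal error reduction. (See also [2]; all our comparisons are with the statements in [1].)

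For *read-once formulas*, Valiant [6] amplified a small bias by alternating AND and OR near a golden-ratio fixed point. Boppana [7], [8] proved this rate optimal using an entropy potential. We use both ideas. Those works optimize a formula for one target, and do not ask whether one sequence of gates can be good at all depths. A question of that type has been studied for digit expansions, with a different objective [9].

We address two questions:

1. Can a better bottom-up method, such as lookahead or rollout, guarantee a constant fraction of the optimal reduction?
2. How much can a single wrong fusion rule cost if all later rules are chosen optimally?

The answer to the first is no, whatever computational power is allowed. The answer to the second is a factor polynomial in $N$. In particular, the guarantee stated in [1] is false. We also prove that ULRT loses at most a polynomial factor, so polynomial loss is the correct order for deterministic strategies.

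The proof constructs a sensor for which a prescribed initial string of rules leads to an unusually efficient continuation. This continuation alternates AND and OR, apart from rare interruptions. A competitor that starts differently could keep up only by reproducing the interruptions. Two rigidity lemmas and a counting argument show that, for some timing of the interruptions, no competitor can do so.

## II. Problem Formulation

A tree of height $h$ has $2^h$ conditionally independent sensors. Their Type I and Type II error probabilities are $\alpha_0,\beta_0>0$, with $\alpha_0+\beta_0<1$. Thus a sensor sends 1 with probability $p=\alpha_0$ under $H_0$ and $q=1-\beta_0>p$ under $H_1$. The priors are equal.

The AND rule $\mathcal A$ changes the probability of a 1 by $x\mapsto x^2$. The OR rule $\mathcal O$ changes it by $x\mapsto1-(1-x)^2$. A *strategy* $\pi\in\{\mathcal A,\mathcal O\}^h$ lists the rules from the bottom level up, and $P_\pi$ denotes the composition of their maps. As in [1], the objective is the reduction in the sum of the two error probabilities:
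$$u(\pi)=P_\pi(q)-P_\pi(p)-(q-p),\qquad u_h^o=\max_{|\pi|=h}u(\pi).$$
ULRT maximizes the reduction one level at a time. For weak sensors,
$$\lim_{q\downarrow p}\frac{u(\pi)}{q-p}=P_\pi'(p)-1. \tag{1}$$

A *height-oblivious* strategy is given $\alpha_0,\beta_0$ and a bound $N$. It outputs one string of rules, and the tree of height $h$ uses the first $h$ of them. Its *guarantee* is the largest $\gamma$ such that its reduction is at least $\gamma u_h^o$ for all sensors and all $h\le\log_2N$. If the string is random, we use the expected reduction.

Below, $c$ and $C$ are positive constants that may change from line to line. We write $a\asymp b$ if $a/b$ lies between two such constants.

## III. Main Results

### A. Limits of Height-Oblivious Strategies

**Theorem 1.** *There are constants $C,n_*$ with the following property. For all integers $k\ge2$ and $n\ge\max(k,n_*)$, there exist a pair $(\alpha_0,\beta_0)$, heights $h_1,\dots,h_k\in[k,C^kn]$, and distinct strings $\omega_1,\dots,\omega_k\in\{\mathcal A,\mathcal O\}^k$ such that, for each $s$, we have $u^o_{h_s}>0$ and*
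$$u(\pi)\le e^{-n}u^o_{h_s}\quad\text{whenever $|\pi|=h_s$ and $\pi$ does not begin with $\omega_s$.}$$
*For $k=2$, the string $\omega_1$ can be chosen to begin with $\mathcal A$, and $\omega_2$ with $\mathcal O$.*

**Corollary 1.** *For large $N$, every deterministic height-oblivious strategy has guarantee at most $N^{-c}$. This remains true if all rules except the first may depend on the height. Every randomized height-oblivious strategy has guarantee at most $C/\log\log N$.*

*Proof.* Take $k=2$ and $n=\lfloor C^{-2}\log_2N\rfloor$. Either first rule is wrong at one of the two heights.

For the randomized bound, take $n=k=\lfloor c\log\log N\rfloor$. For some $s$, the random string begins with $\omega_s$ with probability at most $1/k$. Its expected reduction at height $h_s$ is then at most $(1/k+e^{-k})u^o_{h_s}$. ∎

**Theorem 2.** *The ULRT strategy has guarantee at least $cN^{-0.0133}$.*

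Sections III-B to III-E prove Theorem 1. Section III-F proves Theorem 2.

### B. Gain and Loss

We first introduce the elements of the analysis. Put
$$g=\frac{\sqrt5-1}{2},\qquad \lambda=2g,\qquad \theta=-1/\lambda.$$

**I. Words.** Let $f_0(y)=1-y^2$ and $f_1(y)=y^2$. Both are diffeomorphisms of $(0,1)$. For a binary word $w=w_1\cdots w_h$, put $f_w=f_{w_h}\circ\dots\circ f_{w_1}$. Its *trajectory* from $y_0$ is given by $y_i=f_{w_i}(y_{i-1})$.

Encode a strategy by setting $w_i=1$ exactly when rule $i$ equals rule $i-1$, with rule 0 taken to be $\mathcal A$. This bijection preserves prefixes. Let $y_0=\sqrt x$. Then $y_i$ is the probability that an input to level $i$ equals 1 if rule $i$ is $\mathcal A$, and the probability that it equals 0 otherwise. Hence $P_\pi'(x)=\prod_{i=1}^h2y_i$.

**II. Gain.** Let $H$ be the binary entropy in nats, and define $\eta$ by $1+\eta(y)=2yH(y)/H(y^2)$. Expanding gives
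$$\eta(y)=\frac{(1-y)\,[(1+y)\log(1+y)+(1-y)\log(1-y)]}{H(y^2)}. \tag{2}$$
So $\eta>0$, and $\eta\to0$ at both endpoints. Boppana's inequality [8] states that $H(y^2)\ge yH(y)/g$, with equality in $(0,1)$ only at $g$. Thus $1+\eta\le\lambda$, with equality only at $g$.

Let $\operatorname{dist}$ be the distance on $(0,1)$ with length element $dy/H(y)$. The *gain* of $w$ is the factor by which $f_w$ expands this distance:
$$D_w(y_0)=\prod_{i<h}(1+\eta(y_i)).$$
For the corresponding strategy,
$$P_\pi'(y_0^2)=D_w(y_0)\,\frac{y_hH(y_h)}{y_0H(y_0)}. \tag{3}$$

**III. Loss.** Put $\ell=\log\lambda-\log(1+\eta)$, so that $0\le\ell<\log\lambda$. The *loss* of a step is $(\ell(y_{i-1})+\ell(y_i))/2$. The loss $L$ of a trajectory is the sum over its steps. Therefore
$$\log D_w=|w|\log\lambda-L+O(1). \tag{4}$$
The points $y$ and $y^2$ cannot both be near $g$. Hence every letter 1 has loss at least some constant $\mu>0$.

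**IV. Linearizing coordinate.** The map $f_0$ fixes $g$ with multiplier $-\lambda$. By Poincaré's linearization theorem [10], there is an entire function $\Phi$ with
$$\Phi(0)=g,\qquad\Phi'(0)=1,\qquad\Phi(t/\theta)=f_0(\Phi(t)).$$
Since $g$ is the only fixed point of $f_{00}$ in $(0,1)$, the function $\Phi$ restricts to an increasing diffeomorphism $\mathbb R\to(0,1)$. We call $t=\Phi^{-1}(y)$ the *coordinate* of $y$. Put
$$G_w=\Phi^{-1}\circ f_w^{-1}\circ\Phi,\qquad z_w=G_w(0).$$
Then $G_{ww'}=G_w\circ G_{w'}$ and $G_0(t)=\theta t$.

Each step from a point with $|t|\ge\varepsilon$ has loss at least some $c_\varepsilon>0$. On a sufficiently long trajectory of bounded loss, every point is therefore within a bounded number of steps of a point with $|t|<1$. Consequently,
$$\text{on such a trajectory, $t=O(1)$ and each run $0^j$ starts at $t=O(\lambda^{-j})$.} \tag{5}$$

**V. Excursions.** An *excursion* is a word $v$ that begins and ends with 1. Its *cost* $\chi(v)$ is the loss of $\cdots00v00\cdots$ along the trajectory that is at $g$ just after $v$. The cost is finite and at least $\mu$.

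Let $\chi_*=\inf_v\chi(v)$. Fix an excursion $\xi$ with $\chi(\xi)\le\chi_*+\mu/20$, and write $\chi=\chi(\xi)$ and $z=z_\xi$. There is an integer $J$ such that
$$\text{every trajectory of $0^Jv0^J$, with $v$ an excursion, has loss at least $\chi-\mu/10$.} \tag{6}$$
Otherwise, take counterexamples with $J\to\infty$. They contain boundedly many 1s. Along a subsequence, $v0^J$ begins with a fixed excursion $v'$ followed by a run of zeros whose length tends to infinity. By (5), the point after $v'$ tends to $g$. The losses thus have lower limit at least $\chi(v')\ge\chi-\mu/20$, a contradiction.

**Lemma 1.** *For every word $w$,*
$$|1/D_w(y)-1/D_w(\tilde y)|\le C\operatorname{dist}(y,\tilde y).$$

*Proof.* Let a dot denote $H(y)\,d/dy$. Near 0 we have $H(x)=x(\log(1/x)+A(x))$ with $A$ analytic. Substitute this in (2), with $x=y^2$ near $y=0$ and $x=1-y^2$ near $y=1$. It follows that $|\dot\eta|\le C\eta$ on $(0,1)$.

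Let $D_i$ be the gain of the first $i$ letters. Then
$$|\dot D_w|/D_w\le C\sum_{i<h}\eta(y_i)D_i=C(D_w-1).$$
Dividing by $D_w$ proves the lemma. ∎

We use Lemma 1 in the following form. Suppose that $\varepsilon$ is small, and that either $D_w(y)\operatorname{dist}(y,\tilde y)\le\varepsilon$ or $\operatorname{dist}(f_w(y),f_w(\tilde y))\le\varepsilon$. Then both quantities are $O(\varepsilon)$. Moreover, every subword has the same logarithmic gain and the same loss on the two trajectories, up to $O(\varepsilon)$.

**Lemma 2.** *Distinct words define distinct polynomials $f_w$. For excursions $v,v'$, we have $z_v\neq0$, and $z_v=\theta^dz_{v'}$ with $d\in\mathbb Z$ only if $d=0$ and $v=v'$.*

*Proof.* Equal polynomials come from words of equal length. Different last letters would give $P^2+\tilde P^2=1$ for nonconstant real polynomials, which is impossible. Equal last letters can be cancelled on $(0,1)$. This proves the first claim.

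Next let $w$ end in 1, so that $f_w=P^2$ is monic. We show that $f_w-g$ is irreducible over $\mathbb Q(g)$. The prime 2 of $\mathbb Z[g]$ has residue field $\mathbb F_4$, and $f_w(X)\equiv X^{2^{|w|}}+\text{const}\pmod2$. Choose $a\in\mathbb Z[g]$ with $f_w(a)\equiv g\pmod2$. Then $P(a)\equiv g^2\pmod 2$, so
$$f_w(a)\equiv g^4=2-3g\equiv g+2\pmod4.$$
Eisenstein's criterion therefore applies to $f_w(a+X)-g$.

By uniqueness of minimal polynomials, at most one word ending in 1 sends a given point to $g$. No such word sends $g$ to itself. The claims about $z_v$ follow. ∎

**Lemma 3.** *Fix $\vartheta,C_0>0$ and let $T$ be sufficiently large. For any starting point, any $L\ge0$, and any $m\le C_0(T+L)$, at most $T^{\vartheta(L+1)}$ words of length $m$ have loss at most $L$.*

*Proof.* If $L\ge T$, the bound $2^m$ suffices. Assume $L<T$, and put $M=2/\vartheta$.

An infinite trajectory of finite loss has finitely many 1s and eventually stays at $g$. By Lemma 2, every infinite word that starts at $g$ with the letter 1 therefore has infinite loss. By compactness, there are $b,\varepsilon$ such that every word of length $b$ starting with 1 at a point with $|t|<\varepsilon$ has loss at least $M$.

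Call an occurrence of 1 *free* if it is read at $|t|<\varepsilon$ and lies more than $b$ steps from both the previous 1 and the end of the word. There are at most $L/M$ free occurrences, with at most $m$ possible positions each.

Given the word up to the previous 1, any other occurrence is determined by one of three integers:

- its distance from the previous 1, which is at most $b$;
- its distance from the end, which is at most $b$;
- the number of steps taken at $|t|\ge\varepsilon$ since the previous 1.

The last description works because $|t|$ increases along a run of zeros. There are at most $L/\mu$ occurrences, and these integers sum to $O_M(L)$. The number of words is thus at most $C_M^{L+1}(2C_0T)^{L/M}$. ∎

### C. Rigidity

The next lemma shows that one excursion cannot imitate another, even after affine changes of coordinate. The last step of its proof is in the spirit of the non-embeddability results of Karlin and McGregor [11].

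**Lemma 4.** *Let $v,v'$ be excursions. Then $G_v$ is not affine. If $aG_v(t)+b=G_{v'}(a't)$ near $t=0$, with $a,a'\ne0$, then $v=v'$ and $a=a'=1$.*

*Proof.* By analyticity the identity holds on $\mathbb R$. We have $G_{0w}=\theta G_w$ and $G_{w0}(t)=G_w(\theta t)$. By padding $v,v'$ with zeros, we may rewrite the identity as
$$aG_w(t)+b=G_{w'}(a't), \tag{7}$$
where $f_w,f_{w'}$ are increasing and $a,a'>0$. The padding multiplies $a,a',b$ by powers of $\theta$. It suffices to show that $b=0$ and that $a,a'$ are integer powers of $\lambda^2$. The original identity then equates two padded words, and Lemma 2 finishes the proof.

Böttcher's theorem [10], applied to $f_{00}(y)=2y^2-y^4$, gives an analytic germ $\Gamma(y)=2y+O(y^2)$ with $\Gamma\circ f_{00}=\Gamma^2$. For large $t$, set
$$\sigma(t)=-\log\Gamma(\Phi(-t)).$$
Then $\sigma(\lambda^2t)=2\sigma(t)$, and this relation extends $\sigma$ to all $t>0$. Thus $\sigma(t)t^{-\rho}$ is periodic in $\log t$, and $\sigma'(t)\asymp t^{\rho-1}$, where $\rho=\log2/\log\lambda^2>1$.

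The lowest term of $f_w$ is a power of 2 times $y^{2^k}$, for some $k$. Writing $t_w(t)=-G_w^{-1}(-t)$, we obtain for large $t$
$$\sigma(t_w(t))=2^k\sigma(t)+E_w(\sigma(t)). \tag{8}$$
Here $E_w(s)$ is a convergent power series in $e^{-s}$ whose constant term lies in $\mathbb Z\log2$. It is not identically zero, since otherwise $f_w=f_{0^{2k}}$. Define $k'$ and $E_{w'}$ in the same way.

Since $\rho>1$, equation (8) gives $t_w(t)=\lambda^{2k}t+o(1)$. If $G_v$ were affine, this would force $z_v=0$, contrary to Lemma 2.

Equation (7) reads $t_{w'}(at-b)=a't_w(t)$. Hence $b=0$ and $a'=a\lambda^{2(k'-k)}$. Define $Q$ by $Q(\sigma(t))=\sigma(at)$. Then $Q(2s)=2Q(s)$, so $Q'$ is positive and invariant under doubling, and $Q''(s)=O(1/s)$. Applying $\sigma$ to (7) in this form gives, as $s\to\infty$,
$$E_{w'}(Q(s))=2^{k'}\big[Q(s+2^{-k}E_w(s))-Q(s)\big]=2^{k'-k}E_w(s)\,(Q'(s)+o(1)).$$

If $E_w$ has a nonzero constant term, then $Q'(s)$ tends to a rational number. Otherwise, $|E_w(s)|\asymp e^{-js}$ and $|E_{w'}(s)|\asymp e^{-j's}$ for some positive integers $j,j'$, and $Q(s)=js/j'+O(1)$. In both cases, $Q(2s)=2Q(s)$ forces $Q(s)=\nu s$ with $\nu$ rational. Comparing growth rates gives $\nu=a^\rho$. If $\nu$ is an integer power of 2, we are done.

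If it is not, then $\log a/\log\lambda^2=\log\nu/\log2$ is irrational. So $\sigma(t)t^{-\rho}$ has two incommensurable periods in $\log t$, and equals a constant $c$. The function $\Psi(s)=\Phi(-(s/c)^{1/\rho})$ is analytic on $\mathbb C\setminus(-\infty,0]$ and equals $\Gamma^{-1}(e^{-s})$ when $\operatorname{Re}s$ is large. Hence $\Psi(s)=\Psi(s+2\pi i)$ for $\operatorname{Re}s>0$, and $\Psi'$ stays bounded as $s\downarrow0$. This contradicts $|\Psi'(s)|\asymp s^{1/\rho-1}$. ∎

The second rigidity lemma limits how closely different words can merge. Separation of analytic compositions through their nonlinearity also appears in [12]. Our argument uses branch points.

**Lemma 5.** *For every compact interval $K\subset(0,1)$, there is an integer $r\ge2$ with the following property. Let $w\ne w'$ be words with no common nonempty suffix. Let $F=f_{w'}\circ f_w^{-1}$ and $0<\varepsilon\le1/2$. Then $K$ does not contain $r$ points $y$, at pairwise distance at least $\varepsilon$, at each of which $\operatorname{dist}(F(y),y)\le\varepsilon^r$ and $F$ expands distance by a factor in $[1/2,2]$.*

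*Proof.* Suppose that there is a counterexample $F_r$ for every $r$. Along a subsequence, an unbounded number of its points lie in intervals shrinking to a point $y_*\in K$.

Every critical value of $f_w$ lies in $\{0,1\}$. So $f_w^{-1}$ continues along every path in $\Omega=\mathbb C\setminus\{0,1\}$, and each branch is injective on each simply connected subdomain. Compose both inverse maps with the affine map that gives $f_w^{-1}$ value 0 and derivative 1 at one of the chosen points. The normalized $f_{w'}^{-1}$ then vanishes at a point tending to $y_*$, with derivative of modulus $\asymp1$ there.

Univalent functions normalized in this way form a normal family with univalent limits, by the theorems of Koebe and Hurwitz. Applying this along chains of discs, we obtain limits $\varphi,\psi$ with the same continuation and injectivity properties. Thus $F_r\to\psi^{-1}\circ\varphi$ on a complex disc about $y_*$.

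The divided differences of $F_r(y)-y$ of any fixed order $j$, at the chosen points, are $O_j(\varepsilon^{r-j})\to0$. So the limit of $F_r$ is the identity, and $\varphi=\psi$.

If one word is empty, this is impossible, because every nonempty word expands distance near $y_*$ by at least $1+c$. Otherwise the last letters differ. After passing to a further subsequence, and exchanging the words if necessary,
$$\tilde\varphi(\sqrt y)=\tilde\psi(\sqrt{1-y}),$$
where $\tilde\varphi,\tilde\psi$ have the same two properties.

Continue this identity once around 0, and then towards $y=1$. Now $\sqrt y\to-1\in\Omega$, so the left side is analytic at $y=1$. A branch of $\tilde\psi(s)$ on a small disc slit along the negative axis is therefore a function of $s^2$. This contradicts injectivity. ∎

### D. Forcing a Prefix

**Proposition 1.** *There are $\delta,C>0$ such that the following holds for large $n$. Let $U$ be a word of length at most $\delta n$ that has a trajectory contained in $[1/4,15/16]$. Then $U$ has an extension $W$ with $|W|\le Cn$ such that, at $y=f_W^{-1}(g)$:*

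1. *$\operatorname{dist}(f_U(y),g)\le1$ and $D_W(y)\ge\lambda^n$;*
2. *every word $V$ of length $|W|$ that does not begin with $U$ satisfies $D_V(y)<e^{-\delta n}D_W(y)$.*

*Proof.* We choose $\delta<\log\lambda$ small, then an integer $R$ large, and then $n$ large. Until the end of the proof, implied constants are independent of these choices. The notation $o(1)$ refers to $R\to\infty$, and $o(n)$ means $o(1)\cdot n$.

**Step 1: The candidate words.** Put $T=R^2$. A *block* is one of the $R^2$ words
$$0^{T+i}\,\xi\,0^{R+j}\,\xi\,0^T,\qquad1\le i,j\le R.$$
For a sequence of $n$ blocks, set
$$W_k=UB_1\cdots B_k,\qquad W=W_n0^n,\qquad y=f_W^{-1}(g),\qquad S_k=D_{W_k}(y).$$
By backward induction, each block ends at coordinate $O(\lambda^{-T})$ and starts at coordinate
$$\theta^{T+i}G_\xi(\theta^{R+j}z)+O(\lambda^{-2T}). \tag{9}$$
Its loss is $2\chi+o(1)$. In particular, part 1 holds. Since inverse maps contract distance, the whole trajectory of $W$ lies in a fixed compact interval $K$. Let $r$ be given by Lemma 5 for this $K$.

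Call $V$ a *rival* if it violates part 2. We show that fewer than $R^{2n}$ block sequences have a rival. By (4), a rival has loss at most $(2\chi+3\delta)n$. Its gain is at least $S_n$, because $D_W=\lambda^nS_n$.

Divide an initial segment of a rival into pieces so that $V_0\cdots V_k$ is its shortest prefix with gain at least $S_k$. This prefix has gain at most $\lambda S_k$. Let $L_k$ be the loss of $V_k$. By (4),
$$|V_0|=O(n),\qquad |V_k|=|B_k|+O(L_k+1)\quad(k\ge1).$$

We classify each index $k\ge1$, where $B_k$ has parameters $(i,j)$:

- It is *expensive* if $L_k>2\chi+\mu/2$.
- It is a *copy* if it is not expensive, $V_k=0^{j_0}\xi0^{R+j}\xi0^{j_2}$ for some $j_0,j_2$, and the gains of $V$ and $W$ up to the first $\xi$ in $V_k$ and $B_k$ have ratio in $[\lambda^{-1/3},\lambda^{1/3}]$.
- Otherwise it is *lucky*.

In a copy, $j_0=T+i+O(1)$ and $j_2=T+O(1)$. By (5), its loss is $2\chi+o(1)$.

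**Step 2: Few blocks permit luck.** We claim that, given $B_1,\dots,B_{k-1}$ and $V_0,\dots,V_{k-1}$, at most $R^{3/2}$ values of $B_k$ can occur with $k$ lucky.

A piece that is not expensive has boundedly many 1s. Split it at its maximal zero runs of length at least $2J$:
$$V_k=v_0\,0^{j_0}\,v_1\cdots v_m\,0^{j_m}\,v_{m+1}.$$
The pattern $(v_0,\dots,v_{m+1})$ comes from a fixed finite list, and $v_1,\dots,v_m$ are excursions. By (6) and $\chi\ge\mu$, we have $m\le2$. If $m=2$, then $v_0$ and $v_3$ are empty.

Suppose that the claim fails for arbitrarily large $R$. Choose one lucky piece for each pair $(i,j)$ that permits one, and keep $cR^{3/2}$ pairs with the same pattern.

Consider the map $f_{V_0\cdots V_{k-1}v_0}\circ f_{W_{k-1}}^{-1}$, which does not depend on $(i,j)$. By Lemma 1 and (5), in coordinates it has the form $t\mapsto b+at+O(t^2)$ with $|a|\asymp1$. Evaluate it at (9), and compare the result with the coordinate obtained by reading $V_k$ backwards. This gives
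$$b+a\theta^{T+i}G_\xi(\theta^{R+j}z)=\theta^{j_0}\zeta+O(\lambda^{-2T}), \tag{10}$$
where $\zeta$ equals $0$, $z_{v_1}$, or $G_{v_1}(\theta^{j_1}z_{v_2})$ for $m=0,1,2$, respectively. In the last two cases $|\zeta|\asymp1$ by Lemma 2.

The numbers $az\theta^{T+i}$ are geometrically spaced. Hence $|b\theta^{-T-i}+az|\ge c$ for all but at most one $i$. Discard that value, and fix another $i$ for which $c\sqrt R$ values of $j$ remain.

The left side of (10) now has modulus at least $c\lambda^{-T-i}$, and varies with $j$ by a factor $1+o(1)$. So $m\ge1$, and $j_0$ takes $O(1)$ values. Fix the most frequent one and put $d=T+i-j_0$. Then $d\ge-O(1)$.

For $j\neq j'$, the left sides differ by $\asymp\lambda^{-T-i-R-\min(j,j')}$, which is much larger than the error term. Hence $m=2$, the corresponding $j_1,j_1'$ differ, and
$$\min(j_1,j_1')=R+\min(j,j')+d+O(1).$$
Compare each pair with the one having the largest $j$ and with the one having the largest $j_1$. For all but these two pairs, $j_1=R+j+d+d'$ with $d'=O(1)$. Fix the most frequent $d'$. By (10), the function
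$$\Delta(\tau)=aG_\xi(z\tau)-\theta^{-d}G_{v_1}(\theta^{d+d'}z_{v_2}\tau)$$
is constant up to $O(\lambda^{-T+R})$ at $c\sqrt R$ of the points $\tau=\theta^{R+j}$.

These points tend to 0 and are at least $c\lambda^{-2R}$ apart. Since $T=R^2$, the divided differences of $\Delta$ of every fixed positive order tend to 0.

Pass to a subsequence on which the pattern and $d'$ are fixed, $a\to a_\infty\ne0$, and $d$ is either fixed or tends to infinity. Then $\Delta'$ converges on a complex disc about 0, and its limit vanishes identically.

If $d\to\infty$, this makes $G_\xi$ affine, contrary to Lemma 4. If $d$ is fixed, Lemma 4 gives
$$v_1=\xi,\qquad a_\infty\theta^d=1,\qquad\theta^{d+d'}z_{v_2}=z.$$
Lemma 2 then gives $v_2=\xi$ and $j_1=R+j$. The gain ratio at the first $\xi$ is $|a|\lambda^{-d}(1+o(1))$, which tends to 1. So $k$ is a copy, a contradiction.

**Step 3: Describing a block sequence.** Fix one rival for each block sequence that has one. We count these sequences by describing them together with their rivals.

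First give $V_0$, the type of each index, and the integers $\lceil L_k\rceil$ and $|V_k|-|B_k|$. Since $\sum L_k=O(n)$, there are at most $C^n=R^{o(n)}$ possibilities. Then give $B_1,V_1,B_2,V_2,\dots$ in order.

Once $B_k$ is given, the point $\tilde y=f_{W_k}^{-1}(g)$ is known, and $\operatorname{dist}(y,\tilde y)=O(\lambda^{-T}/S_k)$. By Lemma 1, $V_k$ has loss at most $L_k+1$ from the known point $f_{V_0\cdots V_{k-1}}(\tilde y)$. By Lemma 3, all the pieces $V_k$ together contribute a factor $R^{o(n)}$.

A block has $R^2$ possibilities, or at most $R^{3/2}$ if its index is lucky. Hence the sequences with at least $\delta n$ lucky indices number at most
$$R^{2n-\delta n/2+o(n)}. \tag{11}$$

**Step 4: Long stretches of copies.** Now suppose that fewer than $\delta n$ indices are lucky. Copies have loss $2\chi+o(1)$, and the total loss is at most $(2\chi+3\delta)n$. So only $O(\delta n)$ indices are expensive.

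Consider two consecutive copies. From the first $\xi$ of one to the first $\xi$ of the next, the gain ratio is multiplied by $\lambda^l(1+o(1))$. Here $l$ is the difference between the lengths, in $V$ and in $W$, of the zero run joining the two copies. Both ratios lie in $[\lambda^{-1/3},\lambda^{1/3}]$, so $l=0$. Thus $V$ and $W$ agree letter for letter along a run of copies, from its first $\xi$ to its last.

Take the last copy, with index $k_1$. Align the ends of the second $\xi$ in $V_{k_1}$ and $B_{k_1}$, and extend the agreement to the left as far as possible. We obtain prefixes $W'Z$ of $W$ and $V'Z$ of $V$, where $W'$ and $V'$ have no common nonempty suffix. Also $W'\ne V'$, since $V$ does not begin with $U$.

Let $k_0\ge0$ be the least index with $|W'|\le|W_{k_0}|$. Repeat the construction with the last copy before $k_0$, and so on. This produces disjoint index intervals $[k_0,k_1]$ that cover all copies. Distinct intervals arise from distinct runs of copies, so there are $O(\delta n)$ of them.

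Add these intervals, and the lengths of all the words $W'$ and $V'$, to the start of the description. The lengths form two increasing lists of $O(\delta n)$ integers, each of size $O(nT)$. The extra information has $R^{O(\delta n)+o(n)}$ possibilities.

Fix one interval, and put $m=k_1-k_0$ and $s=\lfloor m/(6r)\rfloor$. Ignore the interval if $s<2$, or if $k_0=0$ and $m<\delta n$. We claim that, once $V_{k_0+1}$ has been given, the tuple $(B_{k_0+2},\dots,B_{k_0+s})$ has fewer than $r$ possibilities.

Let $F=f_{V'}\circ f_{W'}^{-1}$ and $y'=f_{W'}(y)\in K$. After $Z$, both trajectories are at coordinate $o(1)$. By Lemma 1 and the ratio condition at $k_1$, the map $F$ expands distance at $y'$ by a factor in $[1/2,2]$. Since $Z$ contains $m-1$ whole blocks, we also have
$$\operatorname{dist}(F(y'),y')\le1/D_Z(y')\le\lambda^{-Tm}.$$
Moreover, $D_{V'}(y)\le2S_{k_0}<S_{k_0+1}$. Thus $V'$ is a prefix of $V_0\cdots V_{k_0+1}$, and $F$ is already determined.

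By (9), distinct blocks start at coordinates at least $c\lambda^{-T-3R}$ apart. An inverse letter contracts distance by at most a factor $\lambda$. So distinct tuples give points $y'$ at distance at least
$$\varepsilon=\lambda^{-3T(s+1)-m}.$$
The term $m$ accounts for $|U|$ when $k_0=0$. For large $R$ we have $\varepsilon^r\ge\lambda^{-Tm}$, and Lemma 5 proves the claim.

Each retained interval therefore replaces a factor $R^{2(s-1)}$ in the count by $r$. The intervals cover all but $O(\delta n)$ indices, so $\sum(s-1)\ge n/(6r)-O(\delta n)$. The sequences considered in this step number at most
$$R^{2n-n/(3r)+O(\delta n)+o(n)}. \tag{12}$$

Choose $\delta$ small in terms of $r$, and then fix $R$ large. The sum of (11) and (12) is less than $R^{2n}$, so some block sequence has no rival. Since $R$ is now fixed, $|W|\le Cn$. ∎

### E. Application to Distributed Detection

*Proof of Theorem 1.* Call a letter *greedy* at $y$ if it leads to $\max(y^2,1-y^2)$, with ties broken in a fixed way. Starting in $[1/2,3/4]$, a word with exactly one non-greedy letter stays in $[1/4,15/16]$. Placing that letter in positions $1,\dots,k$ gives $k$ distinct prefixes of length $k$. Positions 1 and 2 give different first letters.

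We construct nested closed intervals $I_s\subset[1/2,3/4]$ of radius $e^{-C_1n_s}$ in the distance $\operatorname{dist}$. Here $C_1$ is a large constant, $n_0=n$, and $I_0$ is any such interval.

Given $I_{s-1}$, take a word $U_s$ of the above kind, starting from its center. Let its length be $\lceil C_2n_{s-1}\rceil$, where $C_2\ge2$. Choose it so that its first $k$ letters differ from those of $U_1,\dots,U_{s-1}$. For $k=2$, choose first letters 1 and 0 at the two stages.

Apply Proposition 1 to $U_s$ with $n_s=\lceil|U_s|/\delta\rceil$. This gives a word $W^{(s)}$, of length $h_s$ say, and a point that we take as the center of $I_s$.

Along $U_s$, the trajectories from the two centers stay in a fixed compact interval, on which $\eta\ge c$. So the centers are at distance at most $C(1+c)^{-|U_s|}$. For $C_2$ large, this gives $I_s\subset I_{s-1}$. Also $h_s\le C^sn$.

Every word of length $h_s$ has gain at most $\lambda^{h_s}$. For $C_1$ large, Lemma 1 therefore extends the gain comparison of Proposition 1 to all of $I_s$, up to a factor 2. It also keeps $f_{W^{(s)}}(I_s)$ within distance 1 of $g$.

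Choose $y\in I_k$ and put $p=y^2$. Let $\pi_s$ be the strategy encoded by $W^{(s)}$, and let $\omega_s$ be its first $k$ rules. By (3), $P_{\pi_s}'(p)\ge c\lambda^n>1$. If $|\pi|=h_s$ and $\pi$ does not begin with $\omega_s$, then
$$\frac{P_\pi'(p)-1}{P_{\pi_s}'(p)-1}\le\frac{P_\pi'(p)}{P_{\pi_s}'(p)}\le Ce^{-\delta n_s}\le Ce^{-2n}<e^{-n}.$$
Only finitely many strategies are involved. By (1), the theorem holds for every $q>p$ sufficiently close to $p$. ∎

### F. The ULRT Strategy

*Proof of Theorem 2.* By symmetry, assume $p+q\le1$. Let $p_i,q_i$ be the probabilities of a 1 after $i$ levels of ULRT, and put $d_i=q_i-p_i$. Let $d_h^o=d_0+u_h^o$ be the optimal gap. Let $k$ be the largest nonnegative integer with $2^kq\le1/2$, or 0 if there is none.

We first bound the optimum. Put $\kappa=1-\log_2\lambda$ and
$$\psi(y)=\max\{H(y),\ \varepsilon\min(y,1-y)^\kappa\},$$
with $\varepsilon>0$ small. We claim that $2y\psi(y)\le\lambda\psi(y^2)$. Where $\psi=H$, this follows from Boppana's inequality. Elsewhere, $y$ is near an endpoint. Near 0 the claim follows from $2y^{1+\kappa}\le\lambda y^{2\kappa}$, and near 1 from $2y\le\lambda(1+y)^\kappa$.

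Telescoping gives $P_\pi'(x)\le C\lambda^h\min(x,1-x)^{-\kappa}$. Integrating over $[p,q]$ yields
$$d_h^o\le\min\{1,\ 2^hd_0,\ C\lambda^{h-k}2^kd_0\}. \tag{13}$$

ULRT uses $\mathcal O$ at the first $k$ levels. Hence, for $i\le k$,
$$d_i\ge2^id_0\prod_{j<i}(1-2^jq)\ge2^{i-1}d_0.$$
At every level, with $\zeta_i=1+|p_i+q_i-1|$, we have
$$d_{i+1}=\zeta_id_i,\qquad\zeta_{i+1}\ge2-\frac{\zeta_i^2+d_i^2}{2}. \tag{14}$$
So either $\zeta_i\ge\sqrt{3/2}$, or $\zeta_i\zeta_{i+1}\ge\frac32(1-d_i^2/2)$. While $d_i\le1/2$, the gaps grow geometrically, so the factors $1-d_i^2/2$ have product at least $c$. For $h\ge k$, it follows that
$$d_h\ge c\min\{1,\ (3/2)^{(h-k)/2}2^kd_0\}.$$
Together with (13), this gives $d_h\ge c(\sqrt{3/2}/\lambda)^hd_h^o$ for all $h$. Note that $\log_2(\lambda/\sqrt{3/2})<0.0133$.

It remains to pass from gaps to reductions. ULRT is optimal for $h=1$. If $h\ge2$ and $d_0\le1/2$, then $d_h\ge1.2\,d_0$, so $d_h-d_0\ge d_h/6$. If $d_0>1/2$, then (14) gives $\zeta_0+\zeta_1-2\ge(1-d_0^2)/3$. Therefore $d_2-d_0\ge(1-d_0)/4\ge u_h^o/4$. ∎

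*Remark.* Theorem 3 of [1] restricts strategies to strings of the pairs $(\mathcal A,\mathcal O)$ and $(\mathcal O,\mathcal A)$. The greedy guarantee also fails in this smaller class.

Take $p=1-\sqrt{1-\sqrt g}\approx0.5376$ and let $q\downarrow p$. The pair $(\mathcal O,\mathcal A)$ sends $p$ to $g$. Repeating $(\mathcal A,\mathcal O)$ from there gives slope $\Theta(\lambda^{2m})$ after $m$ pairs.

Under greedy pairs, $\zeta=\max(x,1-x)$ stays in $[1/2,9/16]$ and evolves by $\zeta\mapsto\frac12+|(1-\zeta^2)^2-\frac12|$. Each pair has slope $\phi(\zeta)=4\zeta(1-\zeta^2)$, which is increasing on this interval. A value above $0.533$ can only follow a value below $0.5196$, and
$$\max\{\phi(0.533)^2,\ \phi(0.5196)\,\phi(9/16)\}<2.3337<2.3343<\lambda^4.$$
So the greedy slope is $O(2.3337^{m/2})$. By (1), the ratio of the two reductions can be made arbitrarily small.

## IV. Concluding Remarks

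For level-wise AND/OR fusion with equal priors, the best deterministic height-oblivious guarantee lies between $cN^{-0.0133}$ and $N^{-c}$. No refinement of the greedy rule can restore a constant guarantee without using the height, because even the first rule may have to depend on it.

Our exponent $c$ comes from compactness arguments and is not explicit. Theorem 2 shows that it is small, so the loss grows slowly with the size of the tree. The hard sensors become weaker as $N$ grows, and the result does not conflict with the convergence of ULRT for fixed sensors.

The exact exponent remains open, as does the order of the best randomized guarantee. It would also be of interest to know whether a constant guarantee is possible when nodes at the same level may use different rules.
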